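# Nonparametric d-Separation under Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal graphs are read by d-separation, but this rule has been known since 1995 to fail in nonlinear systems with feedback. Its accepted replacement, σ-separation, ignores the arrangement of edges inside feedback loops. We show that d-separation survives once independence is replaced by finite rank. If $S$ d-separates $A$ from $B$, the conditional density of $X_A$ and $X_B$ given $X_S$ is a sum of at most $\binom{k}{\lfloor k/2\rfloor}$ products, where $k$ is the number of nodes of $S$ that lie on cycles. This holds for nonparametric mechanisms with well-posed feedback and any number of hidden variables. Conversely, without d-separation the rank is generically infinite. We determine the exact generic rank for every graph and every triple $(A,B,S)$. Consequently, observational data generically identify all d-separations among the observed variables of a nonlinear cyclic model, and can reveal feedback that conditional independence cannot detect.

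## 1 Introduction

Prices respond to demand while demand responds to prices, and genes regulate their own regulators. To learn such systems from observations, one must know what their causal graph implies about their distribution. For acyclic graphs the basic answer is that d-separation implies conditional independence, whatever the mechanisms are.

With cycles, this remains true for linear models (Spirtes, 1995; Koster, 1996) and for discrete models under a solvability condition (Pearl & Dechter, 1996; Neal, 2000; Forré & Mooij, 2017). Discovery algorithms have been built on it (Richardson, 1996; Hyttinen et al., 2013). Finer results are available under linearity (Ghassami et al., 2020; Drton et al., 2025; Dai et al., 2026) and for bivariate additive noise (Mooij et al., 2011).

For nonlinear continuous models, Spirtes (1995) gave a counterexample. He also raised the problem of characterizing cyclic graphs by independences or other statistical constraints. The general theory since then rests on the more demanding criterion of σ-separation (Forré & Mooij, 2017; Bongers et al., 2021). However, every cyclic graph has the same σ-separations as some acyclic graph (see Mooij & Claassen, 2020, Prop. 2). That theory therefore sees neither the inside of a loop nor its presence. This leaves a basic question:

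<p align="center"><i>In a nonlinear system with feedback, what does d-separation imply about the data?</i></p>

We answer it with the comparison principle of Zheng, Xie, and Zhang (2025). To identify latent concepts, they compare two classes, separate the concepts unique to each from the shared ones, and expand a Jacobian determinant to find a permutation inside its support. We compare two groups of structural equations in the same way. Under d-separation, the groups share only the conditioning variables. Every permutation inside the Jacobian's support must give each group its unique variables, so the groups interact only through how they divide the shared ones. Their argument needs one permutation. Ours accounts for all the possible divisions.

We first prove that d-separation implies finite rank (Thm. 1), and hence boundedly many bits of dependence (Cor. 1). We then prove that our graphical bound is the exact generic rank, so that d-separation is also necessary for finite rank (Thm. 2). Finally, we recover structure from these ranks (Thm. 3) and show how to test them (Prop. 2). To our knowledge, these are the first nonparametric constraints shown to correspond to d-separation inside feedback loops.

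## 2 Preliminaries

**Data-generating process.** Let $G$ be a directed graph on a finite set $V$, with cycles allowed but no self-loops. The family of $v$ is $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$. A *loop* is a strongly connected component with at least two nodes, and its nodes are *cyclic*. The variables satisfy
$$X_v=f_v(X_{\mathrm{pa}(v)},\varepsilon_v),\qquad v\in V,$$
with independent noises. All functions are Borel.

- If $v$ is not cyclic, $X_v$ takes values in any standard Borel space. The variable $f_v(x_{\mathrm{pa}(v)},\varepsilon_v)$ has a density $q_v(x_{\mathrm{fa}(v)})$ with respect to a fixed σ-finite measure.
- If $v$ is cyclic, $X_v$ and $\varepsilon_v$ range over open intervals, and $\varepsilon_v$ has a Lebesgue density $\nu_v$. The equation of $v$ is equivalent to $g_v(x_{\mathrm{fa}(v)})=\varepsilon_v$, where $g_v$ is locally Lipschitz in the variables of the loop of $v$.

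Only a subset $O\subseteq V$ is observed. Confounders, and further noise terms that enter non-invertibly, are represented as hidden parentless nodes.

**Technical notation.** Throughout, $A,B,S\subseteq V$ are disjoint and $A,B$ are nonempty. Order $S$, and let $\{e_T:T\subseteq S\}$ be the usual basis of the exterior algebra of $\mathbb R^S$. Thus $e_T\wedge e_{T'}$ equals $\pm e_{T\cup T'}$ for disjoint sets and $0$ otherwise. We identify multiples of $e_S$ with real numbers.

**Definition 1 (Conditional rank).** The conditional rank $\mathrm{rk}(A,B\mid S)$ is the least $r$ such that, for almost every $s$, there are measurable functions with
$$p(x_A,x_B,s)=\sum_{i=1}^r\alpha_i^s(x_A)\,\beta_i^s(x_B)\quad\text{almost everywhere.}$$
It is $\infty$ if no such $r$ exists.

Rank one is conditional independence. If each value of $X_B$ is viewed as a class, rank at most $r$ says that the class-conditional laws of $X_A$ at $s$ lie in a space of dimension $r$. Changing the reference measures multiplies $p$ by a product of univariate functions, so the rank depends only on the law.

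**Connective structure.** Let $W$ consist of $A\cup B\cup S$ and all its ancestors. Join $v,w\in W$ if their families share a node outside $S$. We call the resulting connected components *blocks*. If $v$ lies in a block $R$, then
$$\mathrm{fa}(v)\subseteq(R\setminus S)\cup S.\tag{1}$$
The nonempty sets $R\setminus S$ are the components of the moral graph of $G_W$ after deleting $S$. Hence **$S$ d-separates $A$ from $B$ if and only if no block meets both**. This is the moralization form of d-separation (Lauritzen et al., 1990), which applies equally to cyclic graphs (Spirtes, 1995; Forré & Mooij, 2017).

Under d-separation, let $R_A$ and $R_B$ be the unions of the blocks meeting $A$ and $B$. Call the other blocks $R_1,\dots,R_m$ *neutral*. For each *part* $t\in\{A,B,1,\dots,m\}$, let $U_t=R_t\setminus S$ be its unique variables.

A set $T\subseteq S$ is *admissible* for $t$ if there is a bijection $\pi:R_t\to U_t\cup T$ with $\pi(v)\in\mathrm{fa}(v)$ for all $v$. Admissible sets have size $|R_t\cap S|$. Put
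$$E_t=\mathrm{span}\{e_T:T\text{ is admissible for }t\}.$$

**Definition 2 (Feedback rank).** If $S$ d-separates $A$ from $B$, then $\rho_G(A,B\mid S)$ is the largest rank, over all $\gamma_t\in E_t$, of the bilinear form
$$E_A\times E_B\to\mathbb R,\qquad(\alpha,\beta)\mapsto\alpha\wedge\beta\wedge\gamma_1\wedge\dots\wedge\gamma_m.\tag{2}$$
Otherwise $\rho_G(A,B\mid S)=\infty$.

This number depends only on the graph. Without neutral blocks, (2) pairs $e_T$ only with $e_{S\setminus T}$, so
$$\rho_G=\#\{T: T\text{ is admissible for }A\text{ and }S\setminus T\text{ is admissible for }B\}.\tag{3}$$

**Observational equivalence.** Two models, possibly with different graphs and hidden nodes, are observationally equivalent if they give the same law to $X_O$.

## 3 Separation Theory

How much dependence can pass through a separating set when the mechanisms are unknown? Sec. 3.1 bounds it by comparing the two sides of a separation. Sec. 3.2 shows that the bound is exact for all triples at once. Sec. 3.3 uses this to learn structure. All proofs are in the appendix.

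> **Example 1.** Our running example is the graph $a\to1\rightleftarrows2\leftarrow b$ of Spirtes (1995), with
> $$X_1=X_aX_2+\varepsilon_1,\qquad X_2=X_bX_1+\varepsilon_2.$$
> Take $X_a,X_b$ uniform on $(-1,1)$ and noises with standard normal density $\phi$. The joint density is
> $$\tfrac14\,\phi(x_1-x_ax_2)\,\phi(x_2-x_bx_1)\,(1-x_ax_b).$$
> The set $S=\{1,2\}$ d-separates $a$ from $b$, yet they are dependent given $X_S$.

### 3.1 Separation by Local Comparison

**Assumption 1 (Well-posed feedback).** For every loop $C$ there is a sign $\kappa_C$ such that, for every value of the parents outside $C$:

1. the map $x_C\mapsto g_C(x)$ is a bijection onto the product of the noise intervals;
2. $\kappa_C\det D_{x_C}g_C\ge0$ almost everywhere.

**Theorem 1 (Separation by pairwise comparison).** Under Assumption 1,
$$\mathrm{rk}(A,B\mid S)\le\rho_G(A,B\mid S).$$
If $S$ d-separates $A$ from $B$ and contains $k$ cyclic nodes, then
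$$\rho_G(A,B\mid S)\le\prod_{\text{loops }C}\binom{|S\cap C|}{|S\cap C\cap R_A|}\le\binom{k}{\lfloor k/2\rfloor}.\tag{4}$$

> **Insights.** In Example 1, $R_A=\{a,1\}$ and $R_B=\{b,2\}$. The two sides can divide $\{1,2\}$ in two ways, so $\rho_G=2$. These divisions give the two terms of $1-x_ax_b$. No well-posed choice of mechanisms can produce rank three.

The last bound in (4) does not depend on the size of the graph, the lengths of the loops, or the number of hidden variables. It also limits the amount of dependence.

**Corollary 1 (Bounded leakage).** Under Assumption 1, if $S$ d-separates $A$ from $B$ and contains $k$ cyclic nodes, then
$$I(X_A;X_B\mid X_S)\le\log_2\rho_G(A,B\mid S)\le k\text{ bits}.$$

**Discussion on well-posedness.** The first condition says that each loop has exactly one equilibrium for each input. The second follows from it when $g_C$ is jointly continuous and the outside parents range over a connected space, because a continuous family of homeomorphisms cannot change orientation. Both conditions hold, for example, for contractive mechanisms on $\mathbb R^C$ with additive noise, including contractive ReLU networks.

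*Limitations.* Almost-sure unique solvability is not enough. In Spirtes's original version of Example 1, $X_a$ and $X_b$ are Gaussian. The system is then singular on $x_ax_b=1$, and the last factor of the density becomes $|1-x_ax_b|$. This kernel has infinite rank, since its sections have kinks at distinct points.

### 3.2 Completeness by Global Comparison

For the converse we need a space of models in which to speak of typical behavior. Let $\mathcal M_G$ consist of the tuples of functions $g_v\in C^1([0,1]^{\mathrm{fa}(v)})$ such that:

- $g_v=0$ at $x_v=0$ and $g_v=1$ at $x_v=1$;
- $\partial_vg_v>0$ for every $v$, and $\det D_{x_C}g_C>0$ for every loop $C$, on the closed cube.

Each tuple defines the model $g_v(X_{\mathrm{fa}(v)})=\varepsilon_v$ with uniform noises on $(0,1)$. The space $\mathcal M_G$ contains $g_v=x_v$ and is open in a closed affine subspace of a Banach space. A property is *generic* if it holds on a countable intersection of dense open subsets of $\mathcal M_G$. By Baire's theorem, such an intersection is dense.

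**Theorem 2 (Exact rank).** Every model in $\mathcal M_G$ satisfies Assumption 1. For every $G$, a generic model in $\mathcal M_G$ satisfies
$$\mathrm{rk}(A,B\mid S)=\rho_G(A,B\mid S)\qquad\text{for all }A,B,S.$$
In particular, the conditional rank is finite in all well-posed models on $G$ if and only if $S$ d-separates $A$ from $B$.

> **Insights.** On the graph of Example 1, the generic rank between $a$ and $b$ is $1$ given nothing, $\infty$ given $\{1\}$, and $2$ given $\{1,2\}$. An independence test merges the last two cases. The rank distinguishes them, as d-separation does.

The next result shows that (4) is sharp and that computing the exact rank is a counting problem.

**Proposition 1 (Values of the rank).** For every $k\ge2$, some graph attains $\rho_G=\binom{k}{\lfloor k/2\rfloor}$ with $|S|=k$. Computing $\rho_G$ is #P-hard, even for d-separated single nodes and no hidden variables.

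**Comparison with previous criteria.** σ-separation is a sufficient condition for rank one (Forré & Mooij, 2017) and makes no statement when it fails. Theorems 1 and 2 determine the generic rank in every case. The closest analogue is trek separation (Sullivant et al., 2010), which gives the generic rank of covariance submatrices in linear models. Here the rank belongs to the density itself, and no functional form is imposed.

### 3.3 Learning Structure from Conditional Ranks

**Theorem 3 (Learning separations and feedback).** Consider a generic model in $\mathcal M_G$, observed on $O$. For triples in $O$:

1. $S$ d-separates $A$ from $B$ in $G$ if and only if $\mathrm{rk}(A,B\mid S)\le2^{|S|}$.
2. If a graph $\hat G$ carries any observationally equivalent model satisfying Assumption 1, then $\rho_{\hat G}\ge\rho_G$. Among all such graphs, those with the most d-separations on $O$ have exactly the d-separations of $G$ on $O$.
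3. If $1<\mathrm{rk}(A,B\mid S)<\infty$, then two nodes of $S$ lie in a common loop of $G$. Moreover, $S$ has at least $\log_2\mathrm{rk}(A,B\mid S)$ cyclic nodes.

> **Insights.** In a generic model on the graph of Example 1, observing rank two shows that nodes $1$ and $2$ cause each other, directly or through hidden variables. Conditional independences cannot show this, since an acyclic graph entails the same ones.

Part 2 follows the pattern of Zheng et al. (2025): an inclusion of structures, which a minimality requirement turns into an equality. The competing model need not be generic.

**Connection with causal discovery.** Part 1 supplies a d-separation oracle. Algorithms that are correct given such an oracle, including those of Richardson (1996) and Hyttinen et al. (2013), therefore retain their guarantees for generic nonlinear feedback models.

The constraints can also be tested from samples. We use singular values, as Kwon and Mbakop (2021) do to count mixture components. Let $X_S$ have a Lebesgue density on $[0,1]^d$, where $d=|S|$. Take vector-valued features $\xi,\zeta$ of Euclidean norm at most one, and put
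$$M(s)=\iint\xi(x_A)\zeta(x_B)^\top p(x_A,x_B,s),\qquad\theta=\int\sigma_{r+1}(M(s))\,ds,$$
where $r=\binom d{\lfloor d/2\rfloor}$ and $\sigma_{r+1}$ is the $(r+1)$-th largest singular value. Divide the cube into $\ell^d$ equal cubic cells $Q$. From $n$ independent samples, let $\hat M_Q$ be the sample mean of $\xi\zeta^\top\mathbf 1\{X_S\in Q\}$, and set $\hat\theta=\sum_Q\sigma_{r+1}(\hat M_Q)$.

**Proposition 2 (Testing a separation).** Under Assumption 1, d-separation implies $\theta=0$. If $M$ is $L$-Lipschitz from the maximum norm to the Frobenius norm, then with probability at least $1-\delta$,
$$|\hat\theta-\theta|\le \frac L\ell+\sqrt{\frac{\ell^d}n}+\sqrt{\frac{2\ln(1/\delta)}n}.$$

*Limitations.* The power of this test depends on the size of $\theta$, which genericity does not bound from below. Also, Theorem 3 concerns generic continuous models. A hidden cause with finitely many values can produce finite rank without feedback.

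## 4 Worked Examples

We report no simulations. The following cases can be checked by hand.

**A partially observed ring.** Let $G$ be one directed cycle, with at least four observed nodes and any number of hidden ones. It has no σ-separations. Take observed nodes $a,b,u,v$ and $S=\{u,v\}$. If $a,b$ lie on the same arc between $u$ and $v$, then $\rho_G=\infty$.

Otherwise the two arcs give $R_A$ and $R_B$. Both $\{u\}$ and $\{v\}$ are admissible for each arc, by mapping every node either to itself or to its parent. So $\rho_G=2$. Four-variable marginals therefore generically determine the cyclic order of the observed nodes, up to reversal.

**Beyond both separation criteria.** Let $S=\{1,2,3,4\}$ induce a complete directed graph, and add parentless nodes $a,b$. In $G_1$, node $a$ points to $1,2$ and $b$ to $3,4$. In $G_2$, node $a$ points to $1$ and $b$ to $2,3,4$.

The two graphs have the same ancestral sets and the same moral graphs on them, hence the same d-separations. They have the same loop with the same parents, hence the same σ-separations. But by (3), $\rho(a,b\mid S)$ is $6$ in $G_1$ and $4$ in $G_2$.

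**A full bit of leakage.** On the graph of Example 1, let $X_a,X_b$ be uniform signs, and take
$$X_1=X_a\tau(X_2)+\varepsilon_1,\qquad X_2=X_b\tau(X_1)+\varepsilon_2.$$
Here the noises are standard normal and $\tau$ is a centered triangular wave with slopes $\pm c$, where $c<1$. As its amplitude tends to zero, the law of $(X_a,X_b)$ given $(x_1,x_2)$ approaches $(1\pm c^2x_ax_b)/4$, uniformly on compact sets, with the sign determined by $(x_1,x_2)$. Letting $c\to1$ makes the conditional mutual information tend to one bit, which is $\log_2\rho_G$. Independent copies approach $k/2$ bits, so the bound $k$ in Corollary 1 is tight within a factor of two.

## 5 Conclusion

In well-posed nonlinear feedback models, d-separation is exactly the graphical condition for finite conditional rank. The generic rank is determined by the ways in which groups of equations can divide the conditioning variables. This makes d-separation available for nonparametric discovery with cycles and hidden variables. We do not claim that these ranks exhaust the equality constraints of a cyclic graph. That question, and optimal tests for the ranks, remain open here.

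# Appendix

## A Proofs

Call a $W\times W$ matrix $K$ *supported* if $K_{vu}=0$ whenever $u\notin\mathrm{fa}(v)$. Write $K[R,Y]$ for its submatrix with rows $R$ and columns $Y$. Order $W$ so that $S$ comes last.

### A.1 Proof of Theorem 1

The first lemma is the change-of-variables formula used by Spirtes (1995), with the noise densities absorbed into the rows.

**Lemma 1.** Under Assumption 1, $X_W$ has density $\pm\det K(x)$ with a fixed sign. The matrix $K(x)$ is supported, and its row $v$ is a measurable function of $x_{\mathrm{fa}(v)}$.

*Proof.* The set $W$ contains the parents of all its nodes. Generate its strongly connected components in topological order. For a loop $C$, the noise $\varepsilon_C$ is independent of the earlier variables. Given those variables, $X_C\in Y$ if and only if $\varepsilon_C\in g_C(Y)$.

The area formula (Evans & Gariepy, 1992) states that
$$\int_{g(Y)}\psi=\int_Y(\psi\circ g)\,|\det Dg|$$
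for injective locally Lipschitz $g$, Borel $Y$, and Borel $\psi\ge0$. So the conditional density of $X_C$ is
$$\kappa_C\det\big[\nu_v(g_v)\,\partial_ug_v\big]_{v,u\in C},$$
where a partial derivative is set to zero wherever it does not exist. Let $K$ be block diagonal, with these matrices for the loops and the entries $q_v$ for the other nodes. ∎

Now suppose $S$ d-separates $A$ from $B$. For a supported $K$ and a part $t$, define
$$\omega_t(K)=\sum_{T\subseteq S,\ |T|=|R_t\cap S|}\det K[R_t,U_t\cup T]\;e_T.$$

**Lemma 2 (Comparison).** The element $\omega_t(K)$ lies in $E_t$ and depends only on the rows $R_t$. With a sign independent of $K$,
$$\det K=\pm\,\omega_A(K)\wedge\omega_B(K)\wedge\omega_1(K)\wedge\dots\wedge\omega_m(K).$$

*Proof.* A nonzero minor has a nonzero term in its Leibniz expansion. That term is a bijection making $T$ admissible, so $\omega_t(K)\in E_t$.

In the exterior algebra of $\mathbb R^W$, the wedge of all the rows is $(\det K)e_W$. By (1), the wedge of the rows $R_t$ is
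$$\sum_{Y\subseteq U_t\cup S,\ |Y|=|R_t|}\det K[R_t,Y]\,e_Y.$$
A vector $e_u$ with $u\in U_t$ occurs in no other part. Hence only terms with $Y\supseteq U_t$ contribute to the full wedge, and these sum to $e_{U_t}\wedge\omega_t(K)$. Grouping the rows and moving the factors $e_{U_t}$ to the front produces a sign that depends only on the partition and the ordering. ∎

The individual minors need not be integrable. The next lemma allows us to marginalize regardless.

**Lemma 3.** Let $F$ be a multilinear form on finite-dimensional spaces $E_1,\dots,E_j$. Let $\omega_t:Y_t\to E_t$ be measurable maps on σ-finite measure spaces, and suppose $F(\omega_1(y_1),\dots,\omega_j(y_j))$ is integrable on their product. Then the $\omega_t$ can be replaced by integrable maps into the same spaces without changing this function outside a null set.

*Proof.* Let $\mathcal L$ be the space of linear functionals $l$ on $E_1$ for which $l\circ\omega_1$ is integrable. By Fubini's theorem, $F(\cdot,\omega_2(y_2),\dots,\omega_j(y_j))\in\mathcal L$ for almost all $(y_2,\dots,y_j)$.

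Let $\Pi$ be a projection of $E_1$ whose kernel is the annihilator of $\mathcal L$. Then $l\circ\Pi=l$ for $l\in\mathcal L$, so replacing $\omega_1$ by $\Pi\omega_1$ preserves the function almost everywhere. For an arbitrary functional $l$, the functional $l\circ\Pi$ vanishes on that annihilator and so belongs to $\mathcal L$. Hence $\Pi\omega_1$ is integrable. Repeat for the other arguments. ∎

*Proof of Theorem 1.* Without d-separation there is nothing to prove. Otherwise, fix $s$ such that $p(\cdot,s)$ is integrable, as it is for almost every $s$. By Lemmas 1 and 2 and by (1),
$$p(x_{W\setminus S},s)=\pm\,\omega_A(x_{U_A})\wedge\omega_B(x_{U_B})\wedge\bigwedge_{t=1}^m\omega_t(x_{U_t}),$$
where $\omega_t$ takes values in $E_t$. An empty $U_t$ corresponds to a one-point space.

By Lemma 3 we may take every factor to be integrable. Integrating out $W\setminus(A\cup B\cup S)$ gives, almost everywhere,
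$$p(x_A,x_B,s)=\pm\,\alpha(x_A)\wedge\beta(x_B)\wedge\gamma_1\wedge\dots\wedge\gamma_m,$$
with $\alpha(x_A)\in E_A$, $\beta(x_B)\in E_B$, and $\gamma_t\in E_t$. The form (2) is a sum of at most $\rho_G$ products of linear functionals. This proves $\mathrm{rk}\le\rho_G$, with integrable factors.

For (4), suppose that the row of (2) indexed by $e_T\in E_A$ is nonzero. Then $T$ and some admissible sets of the other parts partition $S$. Their bijections combine into a permutation $\pi$ of $W$ with $\pi(v)\in\mathrm{fa}(v)$.

Every nontrivial cycle of $\pi$ traces a directed cycle of $G$ backwards, so $\pi$ preserves each strongly connected component $C$. Since $\pi(R_A)=U_A\cup T$, we get
$$|T\cap C|=|R_A\cap C|-|U_A\cap C|=|S\cap C\cap R_A|.$$
This fixes the noncyclic part of $T$, and leaves at most as many choices as the product in (4). All these choices are subsets of the $k$ cyclic nodes with a common size, which gives the last inequality. ∎

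### A.2 Proof of Corollary 1

Fix $s$. Let $p$ be the conditional density of $(X_A,X_B)$, with marginals $p_A,p_B$. Conditional expectation defines a contraction from $L^2(p_B)$ to $L^2(p_A)$ with kernel $p/(p_Ap_B)$. By the integrable factorization in A.1, it maps bounded functions into a space of dimension at most $\rho_G$. By density, its rank is at most $\rho_G$.

Its singular values are at most one, so its squared Hilbert–Schmidt norm is at most $\rho_G$. As in Lancaster (1958), this squared norm is $\iint p^2/(p_Ap_B)$. Jensen's inequality gives
$$\mathbb E_p\log_2\frac p{p_Ap_B}\le\log_2\iint\frac{p^2}{p_Ap_B}\le\log_2\rho_G.$$
Average over $s$ and apply (4). ∎

### A.3 Proof of Theorem 2

Let $g\in\mathcal M_G$, and fix a loop $C$ and the values of its outside parents. The map $g_C$ is a local diffeomorphism of the open cube into itself. It extends continuously to the closed cube and sends boundary to boundary, so it is proper. It is therefore a covering of a simply connected space, hence a bijection. Assumption 1 follows.

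Fix $A,B,S$, and put $H=W\setminus(A\cup B\cup S)$. For any tuple $h$ of $C^1$ functions $h_v(x_{\mathrm{fa}(v)})$ on the closed cube, define
$$P_h(x_A,x_B,x_S)=\int_{[0,1]^H}\det D_{x_W}h_W\,dx_H.$$
This expression is multilinear in $(h_v)_{v\in W}$. For $g\in\mathcal M_G$, the matrix $D_{x_W}g_W$ is block triangular in topological order, with the diagonal blocks of Lemma 1. So $P_g$ is the marginal density.

As in Meek's (1995) proof of generic faithfulness, we will show that a certain polynomial is nonzero. It suffices to find one tuple $h$ for which $P_h$ has large rank, and this tuple need not define a model.

Call a supported matrix *balanced* if each of its columns indexed by $H$ sums to zero. Each such column is supported within one block. We may therefore take the rows of different blocks from different balanced matrices and still obtain a balanced matrix.

**Lemma 4.** There is a nonsingular balanced matrix. Under d-separation, for every part $t$, every admissible $T$, and every real $c$, there is a balanced $K$ with $\omega_t(K)=c\,e_T$.

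*Proof.* Choose a supported $K$ whose permitted entries are algebraically independent. A minor of $K$ is then nonzero exactly when its rows and columns can be matched through permitted entries.

We claim that $K[W\setminus\{v\},H]$ has rank $|H|$ for every $v\in W$. If $v\notin H$, match each column to its own row. If $v\in H$, take a shortest directed path $v=v_0\to\dots\to v_l$ ending in $A\cup B\cup S$. For $i<l$, match column $v_i$ to row $v_{i+1}$. Match the remaining columns to their own rows. This proves the claim.

Thus every row of $K[W,H]$ is a linear combination of the others. Its left null space lies in no coordinate hyperplane, so it contains a vector $z$ with no zero entry. The matrix $\mathrm{diag}(z)K$ is balanced and has the same nonzero minors as $K$. In particular, it is nonsingular.

Setting its columns in $S\setminus T$ to zero makes $\omega_t$ a nonzero multiple of $e_T$. Rescaling one column in $U_t\cup T$ gives any desired multiple. Both operations preserve balance. ∎

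Fix $s\in(0,1)^S$ and disjoint open intervals $I_1,\dots,I_N\subset(0,1)$, with points $c_j\in I_j$. Write $\mathbf c_j$ for a vector whose entries all equal $c_j$.

**Lemma 5 (Superposition).** For any balanced matrices $K^1,\dots,K^N$, there are smooth functions $h_v$, compactly supported in $(0,1)^{\mathrm{fa}(v)}$, such that for all $i,j\le N$,
$$P_h(\mathbf c_i,\mathbf c_j,s)=\sum_\lambda\det K^\lambda.\tag{5}$$
The sum runs over the maps $\lambda:W\to\{1,\dots,N\}$ that are constant on blocks, equal to $i$ on $A$, and equal to $j$ on $B$. Row $v$ of $K^\lambda$ is row $v$ of $K^{\lambda(v)}$.

*Proof.* Put
$$h_v=\sum_{l=1}^Nh_v^l,\qquad h_v^l=\prod_{u\in\mathrm{fa}(v)}\varphi^l_{vu}(x_u),$$
where the functions $\varphi^l_{vu}\in C_c^\infty(0,1)$ are chosen as follows. Let $D(u)=\{v\in W:u\in\mathrm{fa}(v)\}$.

- For $u\in S$, the function has value $1$ and derivative $K^l_{vu}$ at $s_u$.
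- For $u\in A\cup B$, it is supported in $I_l$, with value $1$ and derivative $K^l_{vu}$ at $c_l$.
- For $u\in H$, it is $\chi(x)\exp(K^l_{vu}x)$. Here $\chi\in C_c^\infty(I_l)$ depends only on $u,l$ and satisfies $\int\chi^{|D(u)|}=1$.

In the last case, balance makes the exponentials cancel in the product over $D(u)$. Hence
$$\int(\varphi^l_{vu})'\prod_{w\in D(u)\setminus\{v\}}\varphi^l_{wu}
=\int\Big(\chi'\chi^{|D(u)|-1}+K^l_{vu}\chi^{|D(u)|}\Big)=K^l_{vu}.\tag{6}$$

By multilinearity, $\det Dh$ is the sum, over all $\lambda:W\to\{1,\dots,N\}$, of the determinants with rows $\nabla h_v^{\lambda(v)}$. Suppose the families of $v,w$ share a node $u\notin S$ and $\lambda(v)\ne\lambda(w)$. These two rows have disjoint supports in $x_u$, so the determinant vanishes everywhere. Thus only maps constant on blocks contribute. At $x_A=\mathbf c_i$ and $x_B=\mathbf c_j$, a row indexed by $A$ or $B$ vanishes unless its label is $i$ or $j$, respectively.

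Fix a remaining $\lambda$ and expand its determinant over the permutations $\pi$ with $\pi(v)\in\mathrm{fa}(v)$. Apart from its sign, each term is a product of one function of each $x_u$. For $v=\pi^{-1}(u)$, that function is
$$(\varphi_{vu}^{\lambda(v)})'\prod_{w\in D(u)\setminus\{v\}}\varphi_{wu}^{\lambda(w)}.$$
If $u\notin H$, its value at the chosen point is $K^\lambda_{vu}$. If $u\in H$, all labels in $D(u)$ agree, and its integral is $K^\lambda_{vu}$ by (6). The signed sum over $\pi$ is therefore $\det K^\lambda$. ∎

*Proof of Theorem 2.* Fix a finite $r$ with $1\le r\le\rho_G(A,B\mid S)$, and take $N\ge\max(r,2^{|S|})$. Define
$$\Delta(h)=\det\big[P_h(\mathbf c_i,\mathbf c_j,s)\big]_{i,j\le r}.$$
We first find a compactly supported $h$ with $\Delta(h)\ne0$.

*Case 1: some block meets both $A$ and $B$.* Take every $K^l$ equal to one nonsingular balanced matrix $K$. The sum (5) is empty when $i\ne j$. When $i=j$, it is a positive multiple of $\det K$. So $\Delta(h)\ne0$.

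*Case 2: $S$ d-separates $A$ from $B$.* Choose $\gamma_1,\dots,\gamma_m$ attaining $\rho_G$. Choose admissible sets $T_1,\dots,T_r$ for $A$ and $T'_1,\dots,T'_r$ for $B$ that index a nonzero minor of (2).

Each $\gamma_t$ is a sum of at most $N$ multiples of admissible basis elements. By Lemma 4, choosing the rows of each part separately, there are balanced $K^1,\dots,K^N$ with
$$\omega_A(K^i)=e_{T_i},\qquad\omega_B(K^i)=e_{T'_i}\quad(i\le r),\qquad\sum_{l=1}^N\omega_t(K^l)=\gamma_t\quad(1\le t\le m).$$
In (5), all rows of $R_A$ have label $i$, all rows of $R_B$ have label $j$, and the neutral labels vary independently. Lemma 2 gives
$$P_h(\mathbf c_i,\mathbf c_j,s)=\pm\,e_{T_i}\wedge e_{T'_j}\wedge\gamma_1\wedge\dots\wedge\gamma_m,$$
with one common sign. So again $\Delta(h)\ne0$.

*Passing to models.* Set $h_v=0$ outside $W$. For any $g\in\mathcal M_G$, the tuple $g+\eta h$ lies in $\mathcal M_G$ for all small $|\eta|$. The function $\eta\mapsto\Delta(g+\eta h)$ is a polynomial whose coefficient of $\eta^{r|W|}$ is $\Delta(h)\ne0$. It has finitely many roots, so $\{\Delta\ne0\}$ is dense in $\mathcal M_G$. This set is open because $\Delta$ is continuous in the $C^1$ norm.

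If $\Delta(g)\ne0$, continuity keeps the minor nonzero as $s$ and the $2r$ evaluation points vary in a neighborhood. A kernel of rank less than $r$ has vanishing $r\times r$ minors at almost every choice of points. Hence $\mathrm{rk}(A,B\mid S)\ge r$.

Intersect these dense open sets over all triples and all finite $r\le\rho_G$. On the intersection $\mathrm{rk}\ge\rho_G$, and Theorem 1 gives equality. ∎

### A.4 Proof of Proposition 1

Let $S$ induce a complete directed graph on $k$ nodes. Let a parentless node $a$ point to $\lfloor k/2\rfloor$ of them, and a parentless node $b$ to the rest. There are two blocks, and every set of the required size is admissible. By (3), $\rho_G(a,b\mid S)=\binom k{\lfloor k/2\rfloor}$.

Counting the perfect matchings of a bipartite graph $\Gamma$ is #P-hard (Valiant, 1979). In polynomial time we can find one perfect matching $M_0$, or learn that there is none. Construct $G$ on $\{a,b\}\cup S$, where $S$ is the edge set of $\Gamma$ and $a,b$ are parentless:

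- An edge in $M_0$ has as parents $a$ and all other edges at its left endpoint.
- An edge outside $M_0$ has as parents $b$ and all other edges at its right endpoint.

The blocks are $R_A=\{a\}\cup M_0$ and $R_B=\{b\}\cup(S\setminus M_0)$. Every admissible bijection fixes the parentless node of its block. So $T$ is admissible for $A$ exactly when it has one edge at each left vertex. Likewise, $S\setminus T$ is admissible for $B$ exactly when it has all but one of the edges at each right vertex. By (3), $\rho_G(a,b\mid S)$ is the number of perfect matchings of $\Gamma$. ∎

### A.5 Proof of Theorem 3

By Theorem 2, the observed ranks equal $\rho_G$. Part 1 follows from (4) and Definition 2.

For part 2, apply Theorem 1 to the competing model to get $\rho_G=\mathrm{rk}\le\rho_{\hat G}$. Every d-separation of $\hat G$ on $O$ therefore holds in $G$. Since $G$ is itself a competitor, a competitor with the most d-separations has all of those of $G$.

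For part 3, finite rank implies d-separation, so (4) applies. Its product exceeds one only if some loop $C$ has $|S\cap C|\ge2$. It is also at most $2^k$, which gives the second claim. ∎

### A.6 Proof of Proposition 2

Under d-separation, the factorization in A.1 gives $\operatorname{rank}M(s)\le r$ for almost every $s$. Thus $\theta=0$.

Let $M_Q=\int_QM(s)\,ds$. Singular values are positively homogeneous and 1-Lipschitz in the Frobenius norm. On each cell, $M(s)$ is within $L/\ell$ of its average. Hence
$$|\hat\theta-\theta|\le L/\ell+Z,\qquad Z=\sum_Q\|\hat M_Q-M_Q\|_F.$$
We have $\mathbb E\|\hat M_Q-M_Q\|_F^2\le\Pr(X_S\in Q)/n$, so Cauchy–Schwarz gives $\mathbb EZ\le\sqrt{\ell^d/n}$. Changing one sample changes $Z$ by at most $2/n$. The bounded differences inequality gives $\Pr(Z>\mathbb EZ+t)\le e^{-nt^2/2}$. Take $t=\sqrt{2\ln(1/\delta)/n}$. ∎
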